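\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\epsilon}
\newcommand{\es}{\epsilon_s}
\newcommand{\ef}{\epsilon_f}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Sampled Dual Prices Do Not Overfit:\\ Tight Bounds for Accelerating Packing Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many columns of a packing linear program must be sampled for the optimal dual prices of the sample, used as thresholds, to solve the whole program to accuracy $\eps$. With $m$ constraints, smallest capacity $B$ and sampling rate $\es$, earlier analyses need $\es B$ of order at least $m/\eps^2$. We show that the answer, at failure probability $\delta$, is $\es B=\Theta(m/\eps+\log(m/\delta)/\eps^2)$. The upper bound follows from an exact identity, by which the set of columns that the prices accept obeys Chernoff bounds as if it had been fixed before sampling. We also show that $m/\eps^2$ is necessary if the solver is allowed any error, or if columns are sampled in pairs. The identity extends to convex regression. For linear quantile regression with $m$ features and $s$ observations, it improves the distribution-free bound on the training-conditional coverage error from $\sqrt{m/s}$ to $m/s+1/\sqrt{s}$.
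\end{abstract}

\section{Introduction}

This paper gives a tight analysis of a basic way to speed up a linear programming (LP) solver: solve the LP on a random sample of its variables, and let the dual prices of the sample decide all of the variables. We consider packing problems,
\begin{subequations}\label{LP}
\begin{align}
\text{maximize}\quad&\textstyle\sum_{j=1}^n c_jx_j\\
\text{subject to}\quad&\textstyle\sum_{j=1}^n a_{ij}x_j\le b_i&&i\in[m]\\
&0\le x_j\le1&&j\in[n],
\end{align}
\end{subequations}
with columns $a_j\in[0,1]^m$, values $c_j\ge0$ and smallest capacity $B=\min_ib_i>0$. We write $\OPT$ for the optimal value.

The method originates in online allocation \cite{DH,FHKMS,AWY}. London, Vardi, Wierman and Yi \cite{LVWY} developed it into a framework for accelerating offline solvers. For a sample containing an $\es$-fraction of the variables, they bound the relative error by $O(\sqrt{m\log n/(\es B)})$, and they report far smaller errors in experiments.

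The factor $m$ under the square root pays for overfitting. Because the prices are fitted to the sample, the analysis takes a union bound over every set of columns that some price vector could accept. We ask whether optimal dual prices really do overfit in this way. They do not, apart from the at most $m$ columns that lie exactly on the threshold.

\subsubsection*{Contributions of this paper.}
We prove the following.
\begin{enumerate}
\item \emph{A sampling identity} (Theorem~\ref{t.identity}). The accept/reject decisions made by the sampled prices satisfy the exponential identity behind the Chernoff bound. The identity is exact and holds in every dimension. It allows coefficients of any sign and any fixed convex regularizer.
\item \emph{The error of the framework} (Theorems~\ref{t.main} and~\ref{t.lower}(a)). With an exact solver, the worst-case relative error at failure probability $\delta$ is
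\[
\Theta\left(\frac{m}{\es B}+\sqrt{\frac{\log(m/\delta)}{\es B}}\right).
\]
Up to logarithms, the sample needed for accuracy $\eps$ is smaller than previously known by a factor of $\min\{m,1/\eps\}$.
\item \emph{Where the improvement ends} (Theorem~\ref{t.lower}(b),(c)). An error of order $\sqrt{m/(\es B)}$ returns if the solver is approximate, however accurate it is. It also returns, even for an exact solver, if columns are sampled two at a time.
\item \emph{Coverage of quantile regression} (Theorem~\ref{t.qr}). A linear quantile regression with $m$ features, including an intercept, that is fitted to $s$ observations has root-mean-square coverage error at most $2m/s+1/\sqrt s$. We assume only that the response has no atoms given the features.
\end{enumerate}

The proof of the identity replaces the union bound by a uniqueness argument. Suppose that each column may choose whether to join the sample according to whether the resulting prices accept it. Convexity implies that these circular choices have exactly one consistent outcome. Summing the probabilities of the possible outcomes gives the identity.

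\subsubsection*{Summary of related literature.}
The analysis of Agrawal, Wang and Ye \cite{AWY}, on which \cite{LVWY} builds, needs $\es B$ of order $m\log(n/\eps)/\eps^2$. Molinaro and Ravi \cite{MR} remove the dependence on $n$ by perturbing the columns, and need $m^2\log(m/\eps)/\eps^2$. Hsu et al.\ \cite{HMRRV} show that market-clearing prices generalize at supply $\tilde O(m/\eps^2)$. All of these bounds hold uniformly over price vectors.

Other allocation rules need capacities that are only logarithmic in $m$. They re-solve the primal or keep adjusting the prices, either in the random-order model \cite{KRTV,AD,GM} or with the help of samples \cite{GSW,FSW}. Teng and Wang \cite{TW} study the learning of prices for requests with different distributions. Our subject is the rule that thresholds at the dual solution of one sample LP, and Theorem~\ref{t.lower} shows that this rule does need a term linear in $m$.

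The closest probabilistic results are Zuyev's change of measure for stopping sets of a Poisson process \cite{Zuyev}, and the bounds of Campi and Garatti \cite{CG} for optimization with relaxed constraints. The latter estimate the probability that a new constraint is violated from the number of sampled constraints that are violated or active. Both use the fact that points outside a random region have no influence on that region. This holds for the rejected columns of a packing LP, and it was our starting point. It fails in regression, where points on both sides of the fit matter. Our identity covers both cases, with arbitrary weights.

The combinatorial structure that we use is a unique sink orientation of the cube \cite{StW,SW}. Lemma~\ref{l.uso} is a dual, nonsmooth variant of the construction of such orientations from strictly convex programs by G\"artner and Schurr \cite{GS}. At sampling rate $1/2$, Lemma~\ref{l.identity} amounts to the theorem of Szab\'o and Welzl \cite{SW} that the outmap is a bijection. The link between unique fixed points and probabilities that sum to one appears in the work of Baumeler and Wolf \cite{BW} on processes without causal order. To our knowledge, these ideas have not been used to show that the solution of a sampled program generalizes.

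\section{The Sample-and-Threshold Framework}\label{s.alg}

We recall the framework of \cite{LVWY}. It has a sampling rate $\es\in(0,1)$ and a safety margin $\ef\in[0,1)$. For a set $S\subseteq[n]$ of columns, the \emph{sample LP} is
\begin{equation}\label{sampleLP}
\max\Big\{\sum_{j\in S}c_jx_j:\ \sum_{j\in S}a_jx_j\le(1-\ef)\es b,\ \ x\in[0,1]^S\Big\}.
\end{equation}
Its optimal \emph{prices} are the minimizers over $y\ge0$ of the dual objective
\begin{equation}\label{dual}
(1-\ef)\es\,b^Ty+\sum_{j\in S}(c_j-a_j^Ty)_+ .
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{LP \eqref{LP}, an LP solver, $\es$, $\ef$}
\KwOut{$x(\phi)\in\{0,1\}^n$}
Put each $j\in[n]$ into $S$ independently with probability $\es$.\;
Run the solver on \eqref{sampleLP} to obtain prices $\phi$.\;
For each $j\in[n]$, set $x_j(\phi)=1$ (\emph{accept} $j$) if $c_j>a_j^T\phi$, and $x_j(\phi)=0$ otherwise.\;
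\caption{Sample and threshold}\label{alg}
\end{algorithm}

In \cite{LVWY} the sample has fixed size $s=\es n$. Our upper bound covers that version too.

A feasible solution $\tilde x$ of \eqref{sampleLP} and prices $\phi\ge0$ are both optimal exactly when they satisfy complementary slackness:
\begin{itemize}
\item \emph{Columns:} for $j\in S$, $\tilde x_j=1$ if $c_j>a_j^T\phi$, and $\tilde x_j=0$ if $c_j<a_j^T\phi$.
\item \emph{Rows:} if $\phi_i>0$, then $\tilde x$ uses all the capacity of row $i$ in \eqref{sampleLP}.
\end{itemize}
Call a solver \emph{$\alpha$-approximate} if it meets the column condition and uses at least a $1/\alpha$ fraction of each row with a positive price. Such a solver is a $(1,\alpha)$-approximation algorithm in the terminology of \cite{LVWY}. Solvers are exact unless we say otherwise.

Our upper bounds for Algorithm~\ref{alg} use a nondegeneracy assumption.

\begin{assumption}\label{ass}
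For every $y$, at most $m$ columns are \emph{tied}, that is, have $c_j=a_j^Ty$. If the sample LP has several optimal price vectors, the solver returns the one of least Euclidean norm.
\end{assumption}

The first part is also assumed in \cite{AWY,MR,LVWY} and holds for almost every $c$. The second is vacuous for almost every $b$, since the optimal prices are unique wherever the optimal value is differentiable in $b$. An arbitrarily small random perturbation therefore enforces both.

\section{Results}\label{s.res}

We first state the bounds for Algorithm~\ref{alg}, then the identity behind them, and then its consequence for regression.

\subsection{A Tight Performance Bound}

\begin{theorem}\label{t.main}
Suppose that Assumption~\ref{ass} holds. Let $\delta\in(0,1)$ and
\[
\ef\ \ge\ \frac{m}{\es B}+2\sqrt{\frac{\ln(2m/\delta)}{\es B}} .
\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg} is feasible for \eqref{LP} and has value at least $(1-3\ef)\OPT$. For a uniform sample of fixed size $s=\es n$, the same holds with $\ln(6m\sqrt s/\delta)$ in place of $\ln(2m/\delta)$.
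\end{theorem}
\begin{proof}
Apply Corollary~\ref{c.chernoff} to each of the $m$ rows, and then apply Lemma~\ref{l.good}.
\end{proof}

For an illustration, take the dimensions used in the experiments of \cite{LVWY}: $m=100$, $n=10^6$ and $B=10^5$. The guarantee proved there is vacuous for every $\es\le3/4$. With independent sampling at rate $\es=0.1$, Theorem~\ref{t.main} gives a feasible $0.79$-approximation with probability $0.95$.

Our lower bounds allow $\ef$ to be tuned after the sample is drawn, as it is in the implementation of \cite{LVWY}. Say that the framework \emph{loses $\eps$} on a sample if, for every $\ef\in[0,1)$, its output is infeasible or has value less than $(1-\eps)\OPT$.

\begin{theorem}\label{t.lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $m\ge C_0$ and $0<\es,\delta\le c_0$, and let $B$ be an integer with $\mu:=\es B\ge C_0(m+\ln(1/\delta))$. In each case below there is a packing LP with $m$ constraints, smallest capacity $B$ and at most $m$ ties at any prices, for which the statement holds.
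\begin{enumerate}
\item[(a)] With any exact solver, the framework loses $c_0\big(m/\mu+\sqrt{\ln(m/\delta)/\mu}\big)$ with probability at least $\delta$.
\item[(b)] Let $\alpha>1$ be given. With some $\alpha$-approximate solver, the framework loses $c_0\sqrt{m/\mu}$ with probability at least $1/4$.
\item[(c)] The columns are partitioned into units of size at most two, and each unit is sampled independently with probability $\es$. With any exact solver, the framework loses $c_0\sqrt{m/\mu}$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

The proof is Step~4 of Section~\ref{s.proof}. Part (a) matches Theorem~\ref{t.main}. Part (b) shows that the rate in \cite{LVWY} is optimal, up to $\sqrt{\log n}$, for the class of solvers considered there. Part (c) shows that Theorem~\ref{t.main} does not extend to requests with several options, since a pair of columns is such a request.

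The improvement carries over to the dynamic pricing algorithm of \cite{AWY}, whose original analysis needs $B$ of order $m\log(n/\eps)/\eps^2$. The algorithm and the proof are in Step~5.

\begin{corollary}\label{c.online}
Suppose that Assumption~\ref{ass} holds and that the columns of \eqref{LP} arrive in random order, with $n$ known. Let $\eps=2^{-K}$ for an integer $K\ge1$, and let
\[
B\ge \frac{K(m+1)}{\eps}+\frac{\ln(2m/\eps)}{\eps^2}.
\]
Then thresholding at the dual prices of $K$ sample LPs gives an online solution that is always feasible and has expected value at least $(1-O(\eps))\OPT$.
\end{corollary}

\subsection{The Sampling Identity}\label{s.identity}

The identity does not need the packing structure. Let $a_j\in\R^m$ and $c_j\in\R$ be arbitrary, and write $r_j(y)=c_j-a_j^Ty$. Let $f_0:\R^m\to\R\cup\{+\infty\}$ be proper, closed and convex. Let each $\ell_j:\R\to\R$ be convex with a minimum at $0$. We assume that, for every $S\subseteq[n]$, the function
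\begin{equation}\label{general}
F_S(y)=f_0(y)+\sum_{j\in S}\ell_j(r_j(y))
\end{equation}
attains its minimum, and we let $y(S)$ be the minimizer of least norm.

The dual objective \eqref{dual} has this form, with $\ell_j(r)=r_+$ and with the constraint $y\ge0$ included in $f_0$. So do least squares, quantile regression and the soft-margin support vector machine, with or without a convex penalty.

A \emph{labeling} assigns a bit $z_j(S)$ to every $j\in[n]$ and $S\subseteq[n]$, such that
\[
z_j(S)=1\ \text{ if } r_j(y(S))>0,\qquad z_j(S)=0\ \text{ if } r_j(y(S))<0 .
\]
Thus a labeling is the threshold rule together with a way of resolving ties.

\begin{theorem}\label{t.identity}
There is a labeling with the following property. Let $\xi_j=\one[j\in S]$ be independent with means $p_j\in(0,1)$. Then, for all functions $g_j:\{0,1\}\to\R$,
\begin{equation}\label{identity}
\E\left[\ \prod_{j=1}^n\frac{\exp\big(\xi_j\,g_j(z_j(S))\big)}{1-p_j+p_j\exp\big(g_j(z_j(S))\big)}\right]=1 .
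\end{equation}
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{l.uso} and~\ref{l.identity}.
\end{proof}

If the labels were constants, \eqref{identity} would be the usual formula for the moment generating function of an independent sum. Here every label may depend on the whole sample, yet the formula and its consequences are unchanged.

\begin{corollary}\label{c.chernoff}
Take the labeling of Theorem~\ref{t.identity}, let every $p_j$ equal $p$, and fix $w\in[0,1]^n$. Put
\[
W=\sum_{j\in S}w_jz_j(S),\qquad M=p\sum_{j=1}^nw_jz_j(S).
\]
For all $\gamma\in(0,1]$ and $L>0$,
\[
\Pr\big[\,|W-M|>\gamma M+L/\gamma\,\big]\le2e^{-L}.
\]
For a uniform sample of fixed size $s=pn$, the probability is at most $6\sqrt s\,e^{-L}$.
\end{corollary}

The dimension $m$ does not appear here. It enters Theorem~\ref{t.main} only through the tied columns and a union bound over the rows.

\subsection{Case Study: Quantile Regression}

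Let $(a_1,c_1),(a_2,c_2),\dots$ be independent copies of a pair $(a,c)$, where $a\in\R^m$ is a feature vector and $c\in\R$ is a response. Fix $\tau\in(0,1)$ and let $\ell(r)=\max\{\tau r,(\tau-1)r\}$. Quantile regression on $s$ observations returns the least-norm minimizer $y_s$ of $\sum_{j\le s}\ell(c_j-a_j^Ty)$. The prediction $a^Ty_s$ is meant to exceed a new response with probability $\tau$.

Call a set $G$ of feature vectors a \emph{group} if $\one[a\in G]=u^Ta$ almost surely for some fixed $u$. The whole space is a group if there is an intercept. So is any subpopulation whose indicator is a feature. The \emph{training-conditional coverage} on $G$ is
\[
\mathrm{cov}_s(G)=\Pr\big[c\le a^Ty_s\ \big|\ a\in G,\ y_s\big].
\]

\begin{theorem}\label{t.qr}
Suppose that the law of $c$ given $a$ has no atoms. Let $G$ be a group with $\pi=\Pr[a\in G]>0$. Then
\[
\sqrt{\E\big(\mathrm{cov}_s(G)-\tau\big)^2}\ \le\ \frac{2m}{\pi s}+\frac1{\sqrt{\pi s}} .
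\]
Moreover, with probability at least $1-\delta$,
\[
|\mathrm{cov}_s(G)-\tau|\ \le\ \frac{m}{\pi s}+4\sqrt{\frac{\ln(8\sqrt s/\delta)}{\pi s}} .
\]
\end{theorem}

The proof is Step~6. Quantile regression is used for group-conditional conformal prediction in \cite{JNRR,GCC}. Gibbs, Cherian and Cand\`es \cite{GCC} obtain error $O(m/(\pi s))$ for a conformalized version, when coverage is \emph{averaged} over the training data. Conditionally on the training data, the best distribution-free bound that we know of has order $\sqrt{m/(\pi s)}$, up to logarithms \cite{Duchi}.

Both terms in Theorem~\ref{t.qr} are needed. Fluctuations of order $1/\sqrt s$ occur already for a sample quantile, and a bias of order $m/s$ occurs in Gaussian linear models \cite{BMWX}. A union bound handles $k$ overlapping groups at the cost of replacing $\delta$ by $\delta/k$. This is consistent with the $\sqrt{m/s}$ lower bound of \cite{ACDK}, which concerns guarantees that are uniform over exponentially many groups.

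\section{Proofs}\label{s.proof}

Steps 1 and 2 prove the identity, and Step~3 completes the proof of Theorem~\ref{t.main}. Steps 4, 5 and 6 prove Theorem~\ref{t.lower}, Corollary~\ref{c.online} and Theorem~\ref{t.qr}. For packing LPs we write $p=\es$, $\mu=pB$ and $\mu_i=pb_i$.

\subsection*{Step 1: Two samples cannot disagree everywhere}

\begin{lemma}\label{l.uso}
In the setting of \eqref{general} there is a labeling such that
\begin{equation}\label{uso}
\text{for all } S\ne S' \text{ there is } j\in S\triangle S' \text{ with } z_j(S)=z_j(S').
\end{equation}
\end{lemma}

\begin{proof}
We first smooth the problem. We may assume that $\ell_j(0)=0$. For $\eta>0$, let
\[
\ell_j^\eta(r)=\min_u\{\ell_j(u)+(r-u)^2/(2\eta)\}
\]
be the Moreau envelope. It is convex, differentiable, nonnegative and zero at $0$. As $\eta\downarrow0$ it increases to $\ell_j$, uniformly on bounded sets. For $\kappa>0$ put
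\[
\hat F_S(y)=f_0(y)+\kappa\|y\|^2+\sum_{j\in S}\ell_j^\eta(r_j(y)),
\]
and let $\hat y(S)$ be its unique minimizer.

The function $f_0=F_\emptyset$ is bounded below. So for fixed $\kappa$ the points $\hat y(S)$ stay bounded as $\eta\downarrow0$, and they converge to the minimizer $y^\kappa$ of $F_S+\kappa\|\cdot\|^2$. Comparing $y^\kappa$ with $y(S)$ gives $\|y^\kappa\|\le\|y(S)\|$ and $F_S(y^\kappa)\le\min F_S+\kappa\|y(S)\|^2$. Hence $y^\kappa\to y(S)$ as $\kappa\downarrow0$. There are finitely many pairs $(S,j)$, so we can fix $\kappa$ and then $\eta$ so that $r_j(\hat y(S))$ has the sign of $r_j(y(S))$ whenever the latter is nonzero. Then
\[
z_j(S)=\one[r_j(\hat y(S))>0]
\]
is a labeling.

Suppose that \eqref{uso} fails for $S\ne S'$. Write $y=\hat y(S)$ and $y'=\hat y(S')$. Some label differs, so $y\ne y'$. Every $j\in S\setminus S'$ satisfies
\[
(\ell_j^\eta)'(r_j(y))\cdot\big(r_j(y')-r_j(y)\big)\le0 .
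\]
Indeed, if $r_j(y)>0$, then the derivative is nonnegative and $r_j(y')\le0$. If $r_j(y)\le0$, then the derivative is nonpositive and $r_j(y')>0$.

Let $H=\hat F_{S\cap S'}$. We have just shown that the terms of $\hat F_S$ that are not in $H$ have nonpositive derivative at $y$ in the direction $y'-y$. By the optimality of $y$ and the strong convexity of $H$, as $\theta\downarrow0$,
\[
0\le\hat F_S\big(y+\theta(y'-y)\big)-\hat F_S(y)\le\theta\big(H(y')-H(y)-\kappa\|y'-y\|^2\big)+o(\theta).
\]
Thus $H(y')>H(y)$. Exchanging the roles of $S$ and $S'$ gives $H(y)>H(y')$, a contradiction.
\end{proof}

Applying \eqref{uso} to two sets that differ only in $j$ shows that a column has no effect on its own label:
\begin{equation}\label{loo}
z_j(S)=z_j(S\setminus\{j\}).
\end{equation}

\subsection*{Step 2: The labels obey Chernoff bounds}

\begin{lemma}\label{l.identity}
Every labeling that satisfies \eqref{uso} satisfies \eqref{identity}.
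\end{lemma}

\begin{proof}
Draw a table of $2n$ independent bits $\beta_j(u)$, for $j\in[n]$ and $u\in\{0,1\}$, with
\[
\Pr[\beta_j(u)=1]=q_j(u):=\frac{p_je^{g_j(u)}}{1-p_j+p_je^{g_j(u)}} .
\]
Call a set $T\subseteq[n]$ \emph{consistent} with the table if $\one[j\in T]=\beta_j(z_j(T))$ for all $j$. For a fixed $T$, this event prescribes $n$ distinct bits of the table. Its probability is therefore
\[
\prod_{j\in T}q_j(z_j(T))\prod_{j\notin T}\big(1-q_j(z_j(T))\big).
\]
This equals $\Pr[S=T]$ times the product in \eqref{identity} evaluated at $S=T$. Summing over $T$ shows that the left side of \eqref{identity} is the expected number of consistent sets.

No table has two consistent sets $T\ne T'$. For by \eqref{uso}, some $j\in T\triangle T'$ has the same label under both, and consistency would then put $j$ in both sets or in neither.

When every $g_j$ is zero, the left side of \eqref{identity} equals $1$. Each table has positive probability, so each table has exactly one consistent set. The expected number of consistent sets is therefore $1$ for every choice of the $g_j$.
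\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.chernoff}]
Take $g_j(u)=\lambda w_ju$ with $|\lambda|\le1$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
\[
1-p+pe^{\lambda w_ju}\le\exp\big(pw_ju(\lambda+\lambda^2)\big).
\]
So \eqref{identity} gives $\E\exp(\lambda(W-M)-\lambda^2M)\le1$. Markov's inequality with $\lambda=\pm\gamma$ proves the first claim. A sample of fixed size $s=pn$ is an independent sample conditioned on $|S|=s$. By Stirling's formula that event has probability at least $1/\sqrt{8s}$, which proves the second claim.
\end{proof}

\subsection*{Step 3: The solution is feasible and close to optimal}

Let $L$ be the logarithm in Theorem~\ref{t.main} and let $\gamma=\sqrt{L/\mu}$. Then $m/\mu+2\gamma\le\ef<1$. Let $W_i$ and $M_i$ be the quantities of Corollary~\ref{c.chernoff} for the weights $w_j=a_{ij}$. Since $L/\gamma=\gamma\mu\le\gamma\mu_i$, with probability at least $1-\delta$,
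\begin{equation}\label{good}
|W_i-M_i|\le\gamma M_i+\gamma\mu_i\qquad\text{for all } i\in[m].
\end{equation}

\begin{lemma}\label{l.good}
If \eqref{good} holds and $\ef\ge m/\mu+2\gamma$, then $x(\phi)$ is feasible and has value at least $(1-3\ef)\OPT$.
\end{lemma}

\begin{proof}
Let $\tilde x$ be optimal for the sample LP. It agrees with the labels on every sampled column that is not tied, so $|W_i-\sum_{j\in S}a_{ij}\tilde x_j|\le m$. Hence
\begin{equation}\label{upper}
(1-\gamma)M_i\le W_i+\gamma\mu_i\le(1-\ef+m/\mu+\gamma)\mu_i\le(1-\gamma)\mu_i .
\end{equation}
Since $x_j(\phi)\le z_j(S)$, the load of $x(\phi)$ on row $i$ is at most $M_i/p\le b_i$.

If $\phi_i>0$, then row $i$ of the sample LP is tight, and
\[
M_i\ge W_i-2\gamma\mu_i\ge(1-\ef-m/\mu-2\gamma)\mu_i\ge(1-2\ef)\mu_i .
\]
The vectors $x(\phi)$ and $z(S)$ differ in at most $m$ places. So the load of $x(\phi)$ on this row is at least $M_i/p-m\ge(1-3\ef)b_i$. We may assume that $\ef\le1/3$. By weak duality,
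\begin{align*}
c^Tx(\phi)&=\sum_{j}(c_j-a_j^T\phi)_++\sum_i\phi_i\sum_ja_{ij}x_j(\phi)\\
&\ge(1-3\ef)\Big(\sum_j(c_j-a_j^T\phi)_++b^T\phi\Big)\ge(1-3\ef)\OPT.\qedhere
\end{align*}
\end{proof}

\subsection*{Step 4: The bounds are tight}

We prove Theorem~\ref{t.lower}. Choose $c_0$ small, and then $C_0$ large in terms of $c_0$. Let $\eps$ be the loss to be established. In part (a) we take $\eps$ to be $c_0$ times the larger of the two terms, and halve $c_0$ at the end. In every case $1/\mu\le\eps\le1/16$. Write $\rho=1-\ef$.

We use the reverse Chernoff bound of Klein and Young \cite{KY}. If $N$ is binomial with success probability at most $1/2$ and mean $\nu$, and if $0<\theta\le1/2$ and $\theta^2\nu\ge3$, then
\begin{equation}\label{reverse}
\Pr[N\le(1-\theta)\nu]\ge e^{-9\theta^2\nu}.
\end{equation}

All values below are chosen generically within the stated ranges, so at most $m$ columns are ever tied. A \emph{family} is a set of identical columns with distinct positive values, listed in decreasing order of value. For a family, let $N(t)$ be the number of sampled columns among the first $t$. Let $U$ be the sum of its variables in the sample solution $\tilde x$, and let $A$ be the number of its columns that $x(\phi)$ accepts. The accepted columns are the first $A$, and at most one column is tied. So the column condition of complementary slackness gives
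\begin{equation}\label{family}
N(A)\le U\le N(A)+1 .
\end{equation}

\begin{claim}\label{cl.witness}
Suppose that an LP has $m-1$ rows, each of capacity at least $B$, and that with probability $P$ the output is infeasible for every $\rho\in[1-4\eps,1]$. Then we can add one row of capacity $B$ so that the framework loses $\eps$ with probability at least $P/2$.
\end{claim}

\begin{proof}
Let $\Lambda$ be the total value of the existing columns. Give the new row its own family of $B$ unit columns with values in $[\Lambda,2\Lambda]$. This row is always solved exactly. We have $\OPT\le3\Lambda B$, and a feasible output can be improved by $(B-A)\Lambda$. So a feasible $(1-\eps)$-approximation has $A\ge(1-3\eps)B$, and \eqref{family} gives $\rho\mu\ge N(\lceil(1-3\eps)B\rceil)$.

A binomial variable is at least the floor of its mean with probability at least $1/2$. On that event, which is independent of the other columns, a feasible $(1-\eps)$-approximation requires $\rho\ge1-3\eps-1/\mu\ge1-4\eps$.
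\end{proof}

From now on $\rho\in[1-4\eps,1]$, and we construct the other $m-1$ rows.

\paragraph{Part (a) when $\eps=c_0\sqrt{\ln(m/\delta)/\mu}$.}
Give each row capacity $B$ and its own family of $B+1$ unit columns. If some family has $N(B)\le(1-6\eps)\mu$, then $N(B+1)<\rho\mu$. Its row is then slack in the sample LP and has price zero, so all $B+1$ columns are accepted. By \eqref{reverse}, each family does this with probability at least $(\delta/m)^{324c_0^2}\ge\sqrt{\delta/m}$. The families are independent, so one of them does it with probability at least $1-e^{-\sqrt\delta}\ge2\delta$.

\paragraph{A common construction for the remaining cases.}
Let $k=m-2$, $t=\lfloor B/k\rfloor$ and $\nu=pt$. Then $\mu/(2k)\le\nu\le\mu/k$, and so $\nu\ge C_0/2$. Take a family $G_0$ of $4B$ columns and families $G_1,\dots,G_k$ of $t$ columns each. Let $X_i$ be the sum of the variables of $G_i$, and let $X=\sum_{i=0}^kX_i$. For a parameter $\eta\in(0,1/2]$, the rows are
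\[
X\le2B\quad(\text{row }0),\qquad(1-\eta)X+\eta X_i\le b_i\quad(i\in[k]).
\]
All values lie in $[1,1+\eta/(4k)]$, and those of $G_0$ are the smallest. We write $U_i$ and $A_i$ for the quantities $U$ and $A$ of $G_i$, and $N_i$ for its number of sampled columns.

A column of $G_0$ faces the price $P_0=\phi_0+(1-\eta)\sum_{i\ge1}\phi_i$, and a column of $G_i$ faces $P_0+\eta\phi_i$. Any choice of $P_0\ge1$ and $\phi_1,\dots,\phi_k\in[0,1/k]$ is realized by some $\phi_0\ge0$.

By Kolmogorov's maximal inequality, with probability at least $0.95$ every prefix of every $G_i$ satisfies
\begin{equation}\label{regular}
|N(t')-pt'|\le10\sqrt\mu,\qquad\text{where } t' \text{ is the length of the prefix}.
\end{equation}
Assume this event. By \eqref{family}, it implies $pA_i-U_i\ge-11\sqrt\mu$ for each $i\ge0$.

In each case we specify $U_1,\dots,U_k$, with sum at most $\mu$, and $\phi_1,\dots,\phi_k$. We then fill row $0$ by setting $U_0=2\rho\mu-\sum_{i\ge1}U_i>0$. Within a family, the most valuable sampled columns are used first. By \eqref{regular}, $G_0$ has more than $2\mu$ sampled columns. We let $P_0$ be the value of the first one that is not fully used.

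Define the \emph{surplus} $D=\sum_{i\ge1}(pA_i-U_i)$. Then $p\sum_{i\ge0}A_i\ge2\rho\mu+D-11\sqrt\mu$. So the output violates row $0$ whenever
\begin{equation}\label{surplus}
D>8\eps\mu+11\sqrt\mu .
\end{equation}
It remains to prove \eqref{surplus} for all $\rho$, on a further event of probability at least $0.9$.

\paragraph{Part (a) when $\eps=c_0m/\mu$.}
Since this is the larger term, $m\ge\sqrt{\mu\ln C_0}$. Take $\eta=1/2$ and $b_i=B+1/(20p)$. Once row $0$ is tight, row $i$ of the sample LP reads $U_i\le\rho/10$. If $N_i>0$, set $U_i=\rho/10$ and choose $\phi_i\le1/(4k)$ so that the first sampled column of $G_i$ is tied. If $N_i=0$, set $U_i=\phi_i=0$. Complementary slackness holds, so this solution is optimal.

The first sampled column of $G_i$ is fractional. It is therefore tied under \emph{every} optimal price vector, and all columns before it are accepted. Hence $pA_i\ge1$ whenever $G_i$ has a sampled column but none among its first $\lceil1/p\rceil$. This has probability at least $(1-p)^{\lceil1/p\rceil}-e^{-\nu}\ge0.29$. With probability at least $0.9$ it happens for at least $k/4$ families. Then $D\ge k/4-k/10$, which gives \eqref{surplus}.

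\paragraph{Part (b).}
Call $G_i$ \emph{light} if $i\ge1$ and $N_i\le\nu-2\sqrt\nu$. By \eqref{reverse}, each family is light with probability at least $2q_0$, where $q_0=e^{-36}/2$. With probability at least $0.9$ there are at least $q_0k$ light families, and then
\begin{equation}\label{light}
\sum_{G_i\text{ light}}(\nu-N_i)\ge2q_0k\sqrt\nu\ge q_0\sqrt{m\mu}.
\end{equation}

Take $\eta=\min\{1/2,1-1/\alpha\}$ and $b_i=2B$. The solver sets $U_i=N_i$ and $\phi_i=0$ for light families. It sets $U_i=0$ and $\phi_i=1/k$ for the others. Light families are then wholly accepted and the others wholly rejected, so the column condition holds. Every row is feasible and is filled to at least a $1-\eta$ fraction. If we let the solver be exact on all other inputs, it is $\alpha$-approximate. Its surplus is the left side of \eqref{light}, which gives \eqref{surplus}.

\paragraph{Part (c).}
We make an exact solver behave like the solver of part (b). For $i\ge1$, pair each column of $G_i$ with a \emph{companion}. The companion has coefficient $1$ in row $i$, no other nonzero coefficient, and a value in $(1/(2k),1/k)$. A column and its companion are sampled together. Take
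\[
\eta=\frac1{16kt},\qquad b_i=2(1-\eta)B+t-\frac{i}{4kp}.
\]
Let $Z_i$ be the sum of the companion variables of $G_i$ in the sample solution. Once row $0$ is tight, row $i$ of the sample LP reads
\[
\eta U_i+Z_i\le\sigma_i:=\rho\big(\nu-i/(4k)\big).
\]
There are three cases.
\begin{enumerate}
\item If $(1+\eta)N_i<\sigma_i$, set $U_i=Z_i=N_i$ and $\phi_i=0$.
\item If $N_i>\sigma_i$, set $U_i=0$ and $Z_i=\sigma_i$. Let $\phi_i$ be the value of the first sampled companion that is not fully used. Then $P_0+\eta\phi_i$ exceeds every value in $G_i$.
\item Otherwise, set $Z_i=N_i$ and $U_i=(\sigma_i-N_i)/\eta\le N_i$. Choose $\phi_i$ so that the first sampled column of $G_i$ that is not fully used is tied, or $\phi_i=0$ if there is none. Then $\phi_i\le1/(4k)$, which is below every companion value.
\end{enumerate}
In each case $U_i\le\nu$ and complementary slackness holds, so the solution is optimal.

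Now consider any optimal prices. In case~1, row $i$ is slack, so $G_i$ faces the same price as $G_0$. Since $U_0>0$, that price is below every value in $G_i$. The family therefore contributes $\nu-N_i\ge0$ to $D$. In case~2 the contribution is nonnegative because $U_i=0$.

In case~3, $\sigma_i$ exceeds an integer by at most $\eta t=1/(16k)$. Any two of the $\sigma_i$ differ by an amount in $[1/(8k),1/4]$. So at most one family is in case~3, and it contributes at least $-11\sqrt\mu$.

Finally, $4\eps\nu\le\sqrt\nu$, so $\sigma_i\ge\nu-\sqrt\nu-1/4$ and every light family is in case~1. By \eqref{light}, $D\ge q_0\sqrt{m\mu}-11\sqrt\mu$, which gives \eqref{surplus}. Together with Claim~\ref{cl.witness}, this proves Theorem~\ref{t.lower}.\qed

\subsection*{Step 5: Repeated pricing is near-optimal online}

We prove Corollary~\ref{c.online}, using the doubling scheme of \cite{AWY}. Draw $n$ uniform points in $[0,1]$ and assign them to the arrivals in increasing order. The columns then have independent uniform arrival times. Let $L=\ln(2m/\eps)$. For each $p\in\{\eps,2\eps,4\eps,\dots,1/2\}$, put
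\[
\gamma=\sqrt{L/\mu},\qquad e_p=(m+1)/\mu+6\gamma,\qquad\text{where }\mu=pB .
\]
Solve the sample LP on the set $S$ of arrivals up to time $p$, with $\es=p$ and $\ef=e_p$. During the window $(p,2p]$, take each column with $x_j(\phi)=1$, unless the window's total usage would exceed $pb$. The result is always feasible, because $\sum_pp=1-\eps$.

We show that the window earns at least $p(1-3\eps-6e_p)\OPT$ in expectation. If $e_p\ge1/6$ this is trivial, and the window is skipped. Otherwise, \eqref{good} holds with probability at least $1-\eps$. On that event, $x(\phi)$ has value at least $(1-3e_p)\OPT$. Also, \eqref{upper} gives $M_i\le(1-4\gamma)\mu_i-1$, and so $W_i\ge M_i-2\gamma\mu_i$.

Given such an $S$, each other column falls in the window independently with probability $q=p/(1-p)\le1$. The window's demand for row $i$ therefore has mean at most
\[
q(M_i/p-W_i)\le M_i+2\gamma\mu_i\le(1-2\gamma)\mu_i-1 .
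\]
By the ordinary Chernoff bound, the demand exceeds $\mu_i-1$ with probability at most $e^{-L}$. This remains true if any one column is left out. So each column outside $S$ with $x_j(\phi)=1$ is taken with probability at least $q(1-\eps)$.

The columns of $S$ with $x_j(\phi)=1$ are worth at most the optimum of the sample LP. Evaluating \eqref{dual} at the optimal prices of \eqref{LP} shows that this optimum has mean at most $p\,\OPT$. Hence the window earns at least
\[
q(1-\eps)\big((1-\eps)(1-3e_p)-p\big)\OPT\ \ge\ p(1-3\eps-6e_p)\OPT .
\]
Summing over the windows completes the proof, since $\sum_ppe_p\le K(m+1)/B+15\sqrt{L/B}\le16\eps$.\qed

\subsection*{Step 6: Quantile regression attains its coverage}

We prove Theorem~\ref{t.qr}. Any $m+1$ feature vectors satisfy a linear dependence. Given the features, the responses almost surely violate it. So, almost surely, at most $m$ observations are tied at any $y$.

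Put $w_j=\one[a_j\in G]$. By the optimality of $y_s$, there are subgradients $v_j\in[\tau-1,\tau]$ of $\ell$ at $r_j(y_s)$ with $\sum_{j\le s}v_ja_j=0$. Since $G$ is a group, $\sum_{j\le s}w_jv_j=0$. For an observation that is not tied, $v_j=z_j-(1-\tau)$. Hence every labeling satisfies
\begin{equation}\label{insample}
\Big|\sum_{j\le s}w_j\big(z_j([s])-(1-\tau)\big)\Big|\le m .
\end{equation}

\paragraph{The second moment.}
Apply Lemma~\ref{l.uso}, with $f_0=0$, to any finite set of observations. If $j\notin S$, then $r_j(y(S))\ne0$ almost surely. By \eqref{loo}, the labeling is therefore almost surely $z_j(S)=\one[r_j(y(S\setminus\{j\}))>0]$. Define
\[
h_j(S)=w_j\big(z_j(S)-(1-\tau)\big),\qquad V_s=\E\big[h_{s+1}([s])\mid y_s\big]=\pi\big(\tau-\mathrm{cov}_s(G)\big).
\]
Let $S=[s]$, $j=s+1$ and $k=s+2$. Applying \eqref{uso} to $S$ and $S\cup\{j,k\}$, and then \eqref{loo}, gives
\[
\big(h_j(S)-h_j(S\cup\{k\})\big)\big(h_k(S)-h_k(S\cup\{j\})\big)=0 .
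\]
We expand this product and take expectations, using exchangeability and \eqref{loo}.
\begin{itemize}
\item The product $h_j(S)h_k(S)$ has mean $\E V_s^2$.
\item Each of the two mixed products has mean $\E\big[V_{s+1}\cdot\frac1{s+1}\sum_{i\le s+1}h_i([s+1])\big]$. By \eqref{insample}, this is at most $\frac m{s+1}\E|V_{s+1}|$.
\item The last product equals $h_j([s+2])h_k([s+2])$. Its mean is at least $-\pi/(s+1)$, because $\E\big(\sum_{i\le s+2}h_i([s+2])\big)^2\ge0$ and $\E h_i^2\le\pi$.
\end{itemize}
Therefore, for every $s$,
\[
\E V_s^2\le\frac{2m}{s+1}\sqrt{\E V_{s+1}^2}+\frac\pi{s+1}.
\]
Let $Q=\sup_{s'\ge s}\sqrt{\E V_{s'}^2}$, which is at most $1$. Then $Q^2\le2mQ/s+\pi/s$, and so $Q\le2m/s+\sqrt{\pi/s}$. Dividing by $\pi$ proves the first claim.

\paragraph{The tail.}
Let $L=\ln(8\sqrt s/\delta)$ and $\gamma=\sqrt{L/(\pi s)}$. We may assume that $\gamma\le1$. Regard the training set as a uniform sample of size $s$ from $n$ independent observations, and apply Corollary~\ref{c.chernoff} conditionally on those observations. Let $s_G$ be the number of training points in $G$. By \eqref{insample}, with probability at least $1-6\sqrt s\,e^{-L}$,
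\[
|(1-\tau)s_G-M|\le m+\gamma M+L/\gamma .
\]
The other $n-s$ observations are independent of the training set. So, as $n\to\infty$, $M$ converges in probability to $\pi s(1-\mathrm{cov}_s(G))\le\pi s$. With the same probability, then,
\[
\big|(1-\tau)s_G-\pi s(1-\mathrm{cov}_s(G))\big|\le m+2\sqrt{L\pi s}.
\]
The ordinary Chernoff bound gives $|s_G-\pi s|\le2\sqrt{L\pi s}$ with probability at least $1-2e^{-L}$. The two failure probabilities sum to at most $\delta$. Combining the two inequalities and dividing by $\pi s$ proves the second claim.\qed

\end{document}
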